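# A Sharp Threshold for Rigid Pregroup Grammars and the Limits of Feature Tags

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when Pregroup Grammars with one category per word generate every ε-free context-free language followed by an end marker. They do so exactly when their order is at least 3/2, or when it is 1 and two primitive categories are available. As a by-product, the words erased by deleting factors $ab$, $bc$ and $cd$ form, up to a fixed suffix, a hardest context-free language. We then turn to learning from feature-tagged examples. At order 1, either with two primitive categories or with a constant bound on the width, inclusion of feature-tagged languages is undecidable. This answers a question of Béchet, Foret and Tellier. For the same classes, prediction with membership queries is at least as hard as for arbitrary context-free grammars. At order 1/2, inclusion of rigid grammars is decidable. Those that are simple or of bounded width are learnable in polynomial time from membership and equivalence queries, with context-free hypotheses.

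**Keywords:** Pregroup grammars, rigid grammars, feature-tagged examples, inclusion problem, hardest context-free language, query learning.

## 1. Introduction

Pregroup Grammars [14] (PGs) generate the ε-free context-free languages [6]. The usual proof gives a word one category for each rule in which it occurs. Learning theory has therefore looked for tractable classes by limiting lexical ambiguity or by annotating the examples. Béchet, Foret and Tellier [4] tag each word with the multiset of primitive categories in its category. They prove identification in the limit when a word and its tag determine the category, and they give an algorithm that describes the compatible grammars by constraints. They leave open whether the inclusion tests used to choose among these grammars are computable. They also ask about tractability and about the benefits of bounded width.

A tagged word has a single category, so these are questions about *rigid* PGs. Rigidity has been studied in neighbouring formalisms. For classical categorial grammars, the number of categories per word gives a strict hierarchy [12], although Vishnikin and Okhotin [19] show that rigid ones generate a homomorphic encoding of every context-free language. Safiullin [17] obtains every ε-free context-free language from a rigid Lambek grammar with a compound target. These results do not transfer directly, because the translation into pregroups creates new derivations. For PGs, the partial order on primitive categories can be removed without adding ambiguity [3]. Delpeuch [8] proves that finding a lexicon compatible with typed examples is NP-complete when left and right adjoints are identified, and leaves the pregroup case open.

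Section 3 finds the exact resources with which rigid PGs generate all end-marked context-free languages. The construction is polynomial, and its tags reveal only a bound on the size of the grammar. Section 4 derives negative answers to the questions of [4], already for grammars without iterated adjoints. Section 5 gives positive results at order 1/2, the order at which [4] exhibits a limit point.

## 2. Pregroup grammars

### 2.1. Background

Let $(P,\le)$ be a finite nonempty poset of *primitive categories*. An *atom* is a symbol $p^{(n)}$ with $p\in P$ and *exponent* $n\in\mathbb Z$. We write $p^l,p,p^r$ for $p^{(-1)},p^{(0)},p^{(1)}$. A *category* is a string of atoms, and its *width* is its length. Categories are compared in the free pregroup on $P$, where $X^lX\le1\le XX^l$ and $XX^r\le1\le X^rX$. In particular, the following equalities hold there:
$$XX^lX=X=XX^rX. \tag{1}$$

**Definition 2.1 (Grammars).** A PG $G=(\Sigma,I,s)$ assigns a finite set $I(v)$ of categories to each $v\in\Sigma$ and has a target $s\in P$. Its language $\mathcal L(G)$ consists of the strings $v_1\cdots v_n$ such that $X_1\cdots X_n\le s$ for some $X_i\in I(v_i)$. The grammar is:

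- *$k$-valued* if $|I(v)|\le k$ for all $v$, and *rigid* if it is 1-valued;
- *simple* if the order on $P$ is equality;
- of *order $n$* if its exponents lie in $[-n,n]$, and of *order $n+1/2$* if they lie in $[-n-1,n]$.

The size $|G|$ is the number of lexical entries plus their total width. We regard a rigid lexicon as a morphism $h$ from $\Sigma^*$ to categories.

**Definition 2.2 (Feature tags [4]).** The *tag* of a category is the multiset of its primitive categories. The language $FT(G)$ is defined like $\mathcal L(G)$, with each $v_i$ paired with the tag of $X_i$. The class $\mathcal G_f$ consists of the PGs in which distinct categories of a word have distinct tags.

Every rigid PG belongs to $\mathcal G_f$. Conversely, if $G\in\mathcal G_f$, then $FT(G)$ is the language of a rigid PG on tagged words, with the same categories.

### 2.2. Linkings

**Definition 2.3 (Linking).** Let $R$ be a binary relation on an alphabet. A *linking* of a word $y_1\cdots y_n$ is a partition of its positions into non-crossing pairs $i<j$ with $(y_i,y_j)\in R$. Such a pair is a *link*, with *left end* $i$ and *right end* $j$. The positions strictly between them are *under* the link.

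We use three elementary facts.

- **(L1)** The positions under a link are linked among themselves. Hence a link joins positions of opposite parity.
- **(L2)** A left end immediately followed by a right end is linked to it.
- **(L3)** A linking is determined by its set of left ends.

For atoms, $R$ consists of the pairs $(p^{(n)},q^{(n+1)})$ where $p\le q$ and $n$ is even, or $q\le p$ and $n$ is odd. By Lambek's normalization theorem [14], $X\le1$ iff $X$ has a linking. Moreover, $X\le s$ iff $Xs^r\le1$ iff $s^lX\le1$.

**Weights and levels.** Give weight $+1$ to the atoms whose exponent has one chosen parity, and $-1$ to the others. Weights add along strings. The *level* of an occurrence of an atom is the smaller of the weights of the prefixes ending just before it and just after it. Linked atoms have opposite weights and enclose a factor of weight 0. Therefore:

- **(L4)** Linked atoms have the same level.

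**Example 2.4.** The category $p^lpp^r$ reduces both to $p^l$ and to $p^r$, so a single category can contain a choice. Such choices are hard to keep local. If $h(v)=XY$ and $Yh(w)X\le1$, then $h(vwv)\le h(v)$, so $vwv$ can replace $v$ in every sentence. A general construction must control this phenomenon at every cut of every category.

## 3. The expressive power of rigid grammars

### 3.1. The threshold

Let $\sharp\notin\Sigma$ be an end marker. We call $(P,\omega)$ *universal* if, for every alphabet $\Sigma$ and every context-free $L\subseteq\Sigma^+$, some rigid PG of order $\omega$ on $P$ generates $L\sharp$. The marker cannot be dropped: comparing weights shows that no rigid PG generates both $v$ and $vv$. The size of a context-free grammar will include its alphabet.

**Theorem 3.1.** *The pair $(P,\omega)$ is universal if and only if*
$$\omega\ge 3/2,\qquad\text{or}\qquad \omega=1\ \text{ and }\ |P|\ge2 .$$
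*In these cases, given $n$ and a context-free grammar of size at most $n$ for $L$, the PG can be computed in time polynomial in $n$. All words of $\Sigma$ receive the same tag. This tag and the tag of $\sharp$ depend only on $n$.*

The construction has four steps. We build a stack machine that avoids the situation of Example 2.4. We merge its transitions on each letter into one string. We reduce the resulting relation to three layers. Finally, we realize these layers by atoms.

### 3.2. Machines without returns

A *machine* is a finite set of transitions $(v,U,V)$, where $v\in\Sigma$ and $U,V$ are stack words, written with the top on the right. This transition reads $v$ and turns any stack $\sigma U$ into $\sigma V$. We also write it $U\mapsto V$. A *run* is a possibly empty sequence of such steps.

**Lemma 3.2.** *From a context-free grammar for $L\subseteq\Sigma^+$, one can compute in polynomial time a machine and a stack word $F$ such that:*

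- *(a) $w\in L$ iff some run reading $w$ leads from $\varepsilon$ to $F$;*
- *(b) for no transition $(v,U,V)$ does a run lead from $V$ to $U$;*
- *(c) $F$ and all $U,V$ have even length, and each $V$ has the form $V_0\kappa\kappa$, where $|V_0|\le8$ and $\kappa$ is a fixed symbol.*

**Proof.** Put the grammar in quadratic Greibach normal form, which takes polynomial time [16, 5]. Its rules are $X\to v$ and $X\to v\eta Z$, where $\eta$ is empty or a nonterminal. Introduce a primed copy of each nonterminal and a symbol $f$. The rules give the following transitions reading $v$:
$$\begin{array}{ll}
X\to v: & X\mapsto\varepsilon,\quad X'\mapsto\varepsilon;\\
X\to v\eta Z: & X\mapsto fZ\eta,\quad X\mapsto fZ'\eta,\quad X\mapsto Z'\eta,\quad fX'\mapsto Z'\eta .
\end{array}$$

We claim that $X$ derives $w$ iff a run reading $w$ leads from $X$ to $\varepsilon$. Erasing $f$ and the primes turns such a run into a leftmost derivation. Conversely, suppose that the rightmost branch of a derivation tree uses $j$ rules of the second kind. Let the first $\lfloor j/2\rfloor$ of them push $f$, and let the last $\lfloor j/2\rfloor$ pop $f$. If $j>0$, let rule number $\lceil j/2\rceil$ introduce the prime. Each $\eta$ is removed by the run given by induction on the tree. This proves the claim.

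Let $S$ be the axiom. For each transition $S\mapsto V$, add an *initial* transition $\varepsilon\mapsto\bot V$ reading the same letter. Then append a new symbol $\kappa$ to every right side and to every nonempty left side, and put $F=\bot\kappa$. The symbol $\bot$ is never popped. A run from $\varepsilon$ to $F$ therefore uses exactly one initial transition, at its first step. This gives (a).

Define the *rank* of a stack from its bottom symbol:

| bottom symbol | nonterminal | $f$ | primed nonterminal | $\kappa$, or empty stack | $\bot$ |
|---|---|---|---|---|---|
| rank | 0 | 1 | 2 | 3 | 4 |

In every transition, $V$ has greater rank than $U$. A step from $\sigma U$ to $\sigma V$ thus increases the rank if $\sigma$ is empty, and preserves it otherwise. This gives (b). Finally, write every stack symbol twice. This preserves (a) and (b), and gives (c). ∎

### 3.3. One string for all the transitions on a letter

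Regard the stack symbols, and two new symbols $\alpha,\gamma$, as opening brackets. The closing bracket for $y$ is $\bar y$, and $\overline{y_1\cdots y_j}=\bar y_j\cdots\bar y_1$. As in the classical constructions [18, 9], transitions $(v_i,U_i,V_i)$ form a run from $\sigma$ to $\sigma'$ iff the word
$$\sigma\,\bar U_1V_1\cdots\bar U_jV_j\,\overline{\sigma'} \tag{2}$$
is well bracketed.

For a transition $t=(v,U,V_0\kappa\kappa)$, put
$$A_t=\bar\alpha^9\,\bar U\,V_0\,\gamma .$$
Its length $\ell$ is even. It consists of $\mu=9+|U|$ closing brackets followed by opening brackets, and $\ell/2\le\mu<\ell$. With new letters $x_{t,i}$ and $e_{t,i}$, define
$$B_t=x_{t,1}\cdots x_{t,\ell}\;e_{t,\ell}\cdots e_{t,1},$$
$$g(v)=\alpha^9\Big(\prod_{t\text{ reads }v}B_t\Big)\bar\gamma\,\kappa\kappa,\qquad g(\sharp)=\bar F .$$
All these words have even length. The letter $x_{t,i}$ *stands for* the $i$-th bracket of $A_t$, and each bracket stands for itself. The relation $R$ has three kinds of pairs:

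1. $(y,y')$, where $y$ stands for an opening bracket and $y'$ for its closing bracket;
2. $(x_{t,i},e_{t,i})$;
3. $(e_{t,i},e_{t,\ell+1-i})$ for $i>\ell/2$.

The second half of $B_t$ can thus erase either the first half or itself.

**Lemma 3.3.** *For $w\in\Sigma^*$, the word $g(w\sharp)$ has a linking iff $w\in L$.*

**Proof.** Call an occurrence of some $B_t$ a *block*. We omit the index $t$ from its letters.

Suppose that $w\in L$, and take a run as in Lemma 3.2(a). In each factor $g(v)$, use links of kind 3 in the block of the transition taken, and links of kind 2 in the other blocks. The remaining letters stand for a well-bracketed word, so links of kind 1 complete the linking.

Conversely, take a linking. Call a link *stray* if it has kind 2 or 3 and joins different blocks. The last letter $e_1$ of a block is always a right end. In a block without stray links there are two possibilities:

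- The block is *off*: $e_1$ is linked to $x_1$, and the whole block is linked within itself.
- The block is *on*: $e_1$ is linked to $e_\ell$, the $e_i$ are linked among themselves, and the $x_i$ have links of kind 1.

Suppose first that there is no stray link. Delete the off blocks and the letters $e_i$ of the on blocks. What remains stands for a well-bracketed word. This word has no factor $\alpha\bar\gamma$ or $\gamma\bar\alpha$, so each $g(v)$ with $v\in\Sigma$ contains exactly one on block. Cancelling the factors $\alpha^9\bar\alpha^9$ and $\gamma\bar\gamma$ leaves a word (2) with $\sigma=\varepsilon$ and $\sigma'=F$. Hence $w\in L$.

It remains to exclude stray links. Suppose there is one, and choose a stray link $\lambda$ with no stray link under it. It joins a block $B$ to a later block $B'$ of the same transition $(v,U,V)$.

The letter $e_1$ of $B$ is under $\lambda$, while the letter $x_1$ of $B$ is not. So $e_1$ is linked to $e_\ell$ in $B$, and all the letters $e_j$ of $B$ are linked among themselves. Thus $\lambda$ joins some $x_i$ of $B$ to $e_i$ of $B'$, and the letters $x_{i+1},\dots,x_\ell$ of $B$ have links of kind 1.

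If $i<\ell$, then $x_{i+1}$ of $B$ is the first letter under $\lambda$, so it stands for an opening bracket. In all cases, therefore, $i\ge\mu\ge\ell/2$.

If $i<\ell$, then $e_{i+1}$ of $B'$ is the last letter under $\lambda$, so it is a right end. Since $i+1>\ell/2$, its link is not of kind 3. It is therefore linked to $x_{i+1}$ of $B'$. Delete this link and everything under it.

The letters $x_1,\dots,x_i$ of $B'$ have links of kind 1, because $e_1,\dots,e_i$ of $B'$ are not under $\lambda$. The last remaining letter under $\lambda$ is $x_i$ of $B'$, which must stand for a closing bracket. Hence $i=\mu$.

Every block between $B$ and $B'$ is on or off. Perform the same deletions as before, and delete the letters $e_j$ of $B$. The letters left under $\lambda$ stand for a well-bracketed word that begins with $V_0\gamma$ and ends with $\bar\alpha^9\bar U$. This word has no factor $\alpha\bar\gamma$ or $\gamma\bar\alpha$. So no on block follows $B$ in its factor $g(v)$, none precedes $B'$ in its own, and each intermediate factor has exactly one. After cancellation we obtain a well-bracketed word
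$$V\,\bar U_1V_1\cdots\bar U_jV_j\,\bar U .$$
It describes a run from $V$ to $U$, contrary to Lemma 3.2(b). ∎

### 3.4. Three layers

For each letter $y$ of the preceding alphabet, introduce a *left letter* $y^-$, a *middle letter* $y^0$ and a *right letter* $y^+$. Add one more middle letter $*$. The relation $R'$ consists of

- the pairs $(y^-,z^0)$ and $(y^0,z^+)$, for $(y,z)\in R$;
- all pairs $(y^-,*)$ and $(*,y^+)$.

For a word $u$ of even length, define $\varphi(u)$ as follows. A letter $y$ in odd position becomes $y^0$. A letter $y$ in even position becomes $y^-{*}\,y^+$, except that $\kappa$ becomes $\kappa^-$ alone. The map $\varphi$ preserves concatenation of words of even length. Exactly half of the letters of $\varphi(u)$ are middle letters.

**Lemma 3.4.** *A word $u$ of even length has a linking for $R$ iff $\varphi(u)$ has one for $R'$.*

**Proof.** Left letters are always left ends, and right letters are always right ends. By (L2), each $*$ is linked to one of its neighbours. Deleting these links leaves one letter for each position of $u$, and a linking of $u$.

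Conversely, each link of $u$ joins an odd position and an even one. At the even position, keep $y^-$ if it is the left end and $y^+$ if it is the right end, and link the other copy to $*$. The exception is harmless because $\kappa$ is never a right end. ∎

### 3.5. From three layers to atoms

We treat two cases together.

- **Case A (order 3/2).** Choose $p\in P$, and put $a,b,c,d=p^{(-2)},p^{(-1)},p^{(0)},p^{(1)}$.
- **Case B (order 1, $|P|\ge2$).** Choose $p,q\in P$ with $p\not\le q$, and put $a,b,c=p^l,p,p^r$.

Choose the weights so that $b$ has weight $+1$. We use the following categories.

| | left lock | left key | right key | right lock |
|---|---|---|---|---|
| A | $ac$ | $bcdb$ | $bbcabb$ | $ccbdcc$ |
| B | $aaqq^l$ | $qq^rbb$ | $bbq^lq$ | $q^rqcc$ |

Direct contraction shows that each key is $\le bb$, and that
$$(\text{left lock})(\text{left key})\le1,\qquad(\text{right key})(\text{right lock})\le1 .$$
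Each key has weight $2$, and its prefixes have weights in $[0,2]$. Each lock has weight $-2$, and its prefixes have weights in $[-2,0]$.

List all the left and right letters as $z_1,\dots,z_k$, and put $N=2k+4$. The *ribbon* of a letter is defined by
$$\begin{array}{ll}
\rho(z_i)=a^{2(k-i+1)}\,(\text{left lock})\,a^{2i} & \text{for a left letter},\\
\rho(z_i)=c^{2(k-i+1)}\,(\text{right lock})\,c^{2i} & \text{for a right letter},\\
\rho(y)=bb\,M_1\cdots M_k\,bb & \text{for a middle letter}.
\end{array}$$
Here $M_i$ is the left key if $(z_i,y)\in R'$, the right key if $(y,z_i)\in R'$, and $bb$ otherwise. Middle ribbons have weight $N$, and the others have weight $-N$.

**Lemma 3.5.** *For a word $u$ of left, middle and right letters, the following are equivalent: (i) $u$ has a linking for $R'$; (ii) $\rho(u)\le1$; (iii) $\rho(u)\,p\le p$.*

**Proof.** If $(y,z)\in R'$, then $\rho(y)\rho(z)\le1$: reduce to $bb$ every key except the one facing the lock, and contract from the centre outwards. So (i) implies (ii), which clearly implies (iii).

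Assume (iii), and take a linking of $\rho(u)pp^r$. Read levels modulo $N$. Each ribbon has exactly one atom of level $1$, its *low guard*, and one of level $N-2$, its *high guard*. The guards are its second and next-to-last atoms. In a middle ribbon the low guard comes first, and in the others it comes last. The factor $M_i$ and the lock of $z_i$ occupy levels $2i$ and $2i+1$. The final atoms $p,p^r$ have level $0$ or $N-1$.

By (L4), low guards are linked among themselves, and so are high guards. This gives two non-crossing perfect matchings of the positions of $u$. We show that they coincide.

The guards of left, middle and right ribbons are $a$, $b$ and $c$ respectively. In both matchings, then, each pair has the form (left, middle) or (middle, right). So in both, the number of middle letters that are right ends equals the number of left letters. If the high guard of a middle ribbon is a right end, so is its low guard, since otherwise their links would cross. One set of middle right ends is thus contained in the other, and the two sets have the same size. By (L3), the matchings are equal.

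Consider a pair of this matching, formed by a middle letter $y$ and some $z_i$. Its two guard links are nested. The atoms between these links are those strictly between the guards of the two ribbons, and they must be linked among themselves. One atom in the lock of $z_i$ needs a particular partner:

- In $ac$, the atom $a$ is a left end. By (L2) so is $c$, whose partner must be a $d$.
- In $ccbdcc$, the atom $d$ is a right end. By (L2) so is $b$, whose partner must be an $a$.
- In $aaqq^l$, the partner of $q^l$ must be a $q$ on its right, since $p\not\le q$.
- In $q^rqcc$, the partner of $q^r$ must be a $q$ on its left, for the same reason.

In each case $\rho(z_i)$ contains no such partner. The partner therefore lies in $\rho(y)$, and by (L4) it lies in $M_i$. Hence $M_i\ne bb$, so the pair belongs to $R'$. This proves (i). ∎

### 3.6. Proof of Theorem 3.1

**Sufficiency.** Take the target $p$, and put
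$$h(v)=\rho(\varphi(g(v)))\quad(v\in\Sigma),\qquad h(\sharp)=\rho(\varphi(g(\sharp)))\,p .$$
For $v\in\Sigma$, the category $h(v)$ has weight 0, whereas $h(\sharp)$ has the weight of $p$. So a generated string contains exactly one $\sharp$. Also, $h(v)$ ends with $a$, which is a left end and cannot be linked to a final $p^r$. So the string ends with $\sharp$. By Lemmas 3.3–3.5, $w\sharp$ is generated iff $w\in L$. Every step takes polynomial time.

It remains to equalize the tags. For $v\in\Sigma\cup\{\sharp\}$, the category $\rho(\varphi(g(v)))$ has weight 0, hence even width. In Case B its atoms on $q$ come in pairs. So each primitive category used occurs a positive even number of times. Replace an atom $x$ by $xx^lx$ or $xx^rx$, choosing one that respects the order. By (1), this adds two occurrences without changing the element of the pregroup. We can thus bring every count to the same even number $J(n)$, for a fixed polynomial $J$.

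**Necessity.** Let $L=\{u\tilde u\mid u\in\{0,1\}^+\}$, where $\tilde u$ is the reversal of $u$. Suppose that a rigid PG with lexicon $h$ and target $s$ generates $L\sharp$.

If its order is at most $1/2$, the left ends in a linking of $s^lh(w)$ are exactly the atoms of exponent $-1$. A deterministic pushdown automaton then accepts $L\sharp$. This is impossible, since the even palindromes are not deterministic, with or without an end marker [11].

The remaining case is order 1 with $P=\{p\}$. For $u\in\{0,1\}^n$, fix a linking of $h(u)h(\tilde u\sharp)p^r$. Let $\sigma_u$ be the sequence of atoms of $h(u)$ that are linked outside $h(u)$. These atoms are left ends, so $\sigma_u$ is a word over $\{p^l,p\}$ of length $O(n)$. Moreover,
$$h(u)\le\sigma_u,\qquad \sigma_u\,h(\tilde u\sharp)\le p .$$
If $\sigma_u=\sigma_{u'}$ in the pregroup, then $u'\tilde u\in L$, so $u=u'$. We thus have $2^n$ distinct elements.

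By (1), $p^j(p^l)^jp^j=p^j$ and $(p^l)^jp^j(p^l)^j=(p^l)^j$. Split a word over $\{p^l,p\}$ into maximal segments of equal atoms. If a segment has two neighbours at least as long as itself, the word can be shortened. In a shortest representative, the segment lengths therefore increase strictly and then decrease strictly, with a possible tie at the top. Each length occurs at most twice, so there are $O(\sqrt n)$ segments. This allows only $n^{O(\sqrt n)}$ elements, a contradiction for large $n$. ∎

### 3.7. Two consequences

**Corollary 3.6.** *Every ε-free context-free language is generated, without a marker, by a 2-valued simple PG of order 1 on two primitive categories.*

**Proof.** Put $I(v)=\{h(v),\,h(v)h(\sharp)\}$. ∎

The hierarchy of $k$-valued PGs therefore has exactly two levels.

Now let $D$ be the language of the grammar
$$S\to aSbS\mid bScS\mid cSdS\mid\varepsilon .$$
In Case A, it is the set of categories $X\le1$ over $a,b,c,d$. The proof above gives words $Y_v$ of length $J(n)$ over these four letters, for $v\in\Sigma\cup\{\sharp\}$. Writing $Y_{w\sharp}$ for their product along $w\sharp$, we have, for all $w\in\Sigma^*$,
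$$w\in L\iff Y_{w\sharp}\in D\iff Y_{w\sharp}\,p\le p. \tag{3}$$

**Corollary 3.7.** *There is a fixed word $z$ such that every ε-free context-free language is an inverse homomorphic image of $\{u\mid uz\in D\}$. In particular, $D$ is LOGCFL-complete.*

**Proof.** Greibach [9] gives an ε-free context-free language of which every ε-free context-free language is an inverse homomorphic image. Apply (3) to it, and take $z=Y_\sharp$. The last claim follows because LOGCFL is the closure of the context-free languages under logspace reductions. ∎

Checking a reduction after the categories have been chosen is thus as hard as context-free recognition. Linear-time parsing is known under conditions on the lexicon [15]. Extending it to all rigid PGs would make every context-free language recognizable in linear time.

## 4. Learning from feature-tagged examples

### 4.1. Width bounded categories

The categories of Section 3 are long. They can be split into pieces of constant width whose tags still reveal nothing about $L$.

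**Lemma 4.1.** *There is a constant $W$ with the following property. For each $n$ and $\Sigma$ there is an injective coding $\theta$ of $\Sigma^*$ by tagged strings, computable and decodable in polynomial time. From a context-free grammar of size at most $n$ for $L\subseteq\Sigma^+$, one can compute in polynomial time a simple rigid PG $G$, of order 1 and width at most $W$, with $FT(G)=\theta(L)$.*

**Proof.** Apply Case B, with two incomparable primitive categories, to the fixed language $D\setminus\{\varepsilon\}$. This gives a fixed lexicon $h_0$ in which the four letters have the same tag.

Take the words $Y_v$ of (3), and let $y_{v,i}$ be the $i$-th letter of $Y_v$. Introduce new primitive categories $\tau_{v,i}$ for $0\le i\le|Y_v|$. Identify all the $\tau_{v,0}$, and all the $\tau_{v,|Y_v|}$ with $v\ne\sharp$, with a single category $\tau$. Write $\tau'=\tau_{\sharp,|Y_\sharp|}$. The lexicon of $G$ is
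$$\vdash\ \mapsto\ \tau^l,\qquad (v,i)\ \mapsto\ \tau_{v,i-1}\,h_0(y_{v,i})\,\tau_{v,i}^l,\qquad \dashv\ \mapsto\ \tau'\,h_0(\sharp).$$
Its width is bounded by a constant, and its tags do not depend on $L$. Put $\langle v\rangle=(v,1)\cdots(v,|Y_v|)$. Let $\theta(v_1\cdots v_j)$ be the tagged version of
$$\vdash\langle v_1\rangle\cdots\langle v_j\rangle\langle\sharp\rangle\dashv .$$

Consider a generated string. The weight of its atoms on $p$ and $q$ shows that $\dashv$ occurs once. The weight of its new atoms then shows that $\vdash$ occurs once. A new atom is a left end if its exponent is $-1$, and a right end otherwise. Hence $\vdash$ is first and $\dashv$ is last, and by (L2) the two new atoms at each word boundary are linked. The string is therefore the code of some $w$.

Such a code is generated iff $h_0(Y_{w\sharp}\,\sharp)\le p$. This holds iff $Y_{w\sharp}\in D$, that is, iff $w\in L$. ∎

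### 4.2. Inclusion tests

**Theorem 4.2.** *Inclusion and equality of feature-tagged languages are undecidable for pairs of simple rigid PGs that assign the same tags, in each of these classes:*

- *(a) order 1 and two primitive categories;*
- *(b) order 3/2 and one primitive category;*
- *(c) order 1 and width at most $W$.*

*Inclusion is also undecidable in the following class:*

- *(d) width at most 2 and one primitive category, with no bound on the order.*

**Proof.** It is undecidable whether a context-free language $L\subseteq\Sigma^+$ equals $\Sigma^+$ [11]. Apply Theorem 3.1 or Lemma 4.1 to $\Sigma^+$ and to $L$, with the same bound $n$. This proves (a)–(c).

For (d), take any context-free $L\subseteq\Sigma^*$ and a letter $v_0\in\Sigma$. Apply (3) to $Lv_0$, and replace $Y_\sharp$ by $Y_{v_0}Y_\sharp$. Then (3) holds for $L$, even if $\varepsilon\in L$. We use the words $(v,i)$ and $\dashv$ of the preceding proof, with target $p$.

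The grammar $G_1$ assigns $\tau_{v,i-1}\tau_{v,i}^l$ to $(v,i)$ and $\tau'$ to $\dashv$. Here the distinct symbols $\tau_{v,i}$ are replaced by distinct atoms $p^{(4j)}$, with $\tau=p$. In a linking of $p^l$ followed by such categories, the left ends are exactly the atoms of odd exponent. As before, $G_1$ generates exactly the strings $\langle v_1\rangle\cdots\langle v_j\rangle\langle\sharp\rangle\dashv$.

The grammar $G_2$ assigns $y_{v,i}y_{v,i}$ to $(v,i)$ and $p$ to $\dashv$. The two grammars have the same tags. If $w\in L$, doubling the links of $Y_{w\sharp}$ shows that $G_2$ generates the string coding $w$.

Conversely, take a linking that witnesses this string in $G_2$. The two copies of each atom have consecutive levels. Keep only the atoms whose level has the same parity as that of the final $p$ and $p^r$. By (L4), this leaves a linking of $Y_{w\sharp}pp^r$, so $w\in L$.

Thus $FT(G_1)\subseteq FT(G_2)$ iff $L=\Sigma^*$. ∎

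The inclusion tests considered in [4, Section 5.2] are therefore not computable. The constraints of [4] converge, but the point at which they do so cannot be bounded effectively.

**Corollary 4.3.** *In each class (a)–(d), no computable function $\beta$ has the following property: every PG whose feature-tagged language contains the examples of $FT(G)$ of length at most $\beta(G)$ generates all of $FT(G)$.*

**Proof.** Such a function would reduce inclusion to finitely many membership tests. ∎

### 4.3. Tractability

We use *polynomial prediction with membership queries* [2]. The learner knows bounds on the size of the target and on the length of the examples. It receives labelled examples from an arbitrary distribution and may ask membership queries. It must predict the label of a fresh example with error at most $\delta$, in time polynomial in these bounds and in $1/\delta$. It need not output a grammar.

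Angluin and Kharitonov [2] prove that context-free grammars are not predictable in this sense if any one of three problems is intractable: testing quadratic residuosity modulo a composite, inverting RSA, or factoring Blum integers.

**Theorem 4.4.** *Suppose that the feature-tagged languages of one of the classes (a)–(c) are polynomially predictable with membership queries, with the tagged vocabulary given in advance. Then so are all context-free grammars, from untagged strings. Under any of the three assumptions above, none of these classes is predictable.*

**Proof.** Let $n$ bound the size of an unknown context-free grammar. One query settles the empty word, so assume that its language $L$ is ε-free. Code $w$ by the tagged string $w\sharp$ in cases (a) and (b), and by $\theta(w)$ in case (c).

The coding and the tagged vocabulary are computable from $n$ and $\Sigma$ alone. The image of $L$ is $FT(G)$ for a grammar $G$ of the class, of size polynomial in $n$. Run the predictor on the coded examples. Answer a query on a code by querying the decoded word, and answer every other query negatively. This simulation is exact and has polynomial overhead. ∎

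Polynomial exact learning from membership and equivalence queries, with context-free hypotheses, implies polynomial prediction [1]. It is therefore excluded for these classes under the same assumptions.

## 5. Grammars of order 1/2

Let $G$ be a rigid PG of order $1/2$. The contractions $p^lq\to\varepsilon$, for $q\le p$, cannot overlap. Every category $X$ thus has a unique normal form $\mathrm{nf}(X)$, and $w\in\mathcal L(G)$ iff $\mathrm{nf}(s^lh(w))=\varepsilon$. We may assume that each $h(v)$ is in normal form.

Put $\nu(u)=\mathrm{nf}(h(u))$. Strings with the same value of $\nu$ are interchangeable in every context. By Section 2.1, the results below also apply to the feature-tagged languages of grammars of order $1/2$ in $\mathcal G_f$.

### 5.1. Inclusion

The next argument is the classical one for bracket languages [13, 10]. We include it to show that the order in Theorem 4.2(a) and (c) is optimal.

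**Proposition 5.1.** *Given a context-free grammar for $L$ and a rigid PG $G$ of order $1/2$, one can decide whether $L\subseteq\mathcal L(G)$.*

**Proof.** Remove useless nonterminals, and check that every letter used has a category. For each nonterminal $X$, fix a sentential form $uXu'$ with $u,u'$ terminal. Suppose the inclusion holds and $X$ derives $w$. Every atom of $\nu(w)$ must then be linked into $s^lh(u)$ or $h(u')$, so $|\nu(w)|\le1+|h(uu')|$.

Compute the sets $\{\nu(w)\mid X\Rightarrow^*w\}$ by saturation, and reject if a bound is exceeded. This terminates. Accept iff every normal form obtained for the axiom is $\le s$. ∎

### 5.2. Learning algorithm

**Theorem 5.2.** *Simple rigid PGs of order $1/2$ are exactly learnable from membership and equivalence queries, without tags and with context-free hypotheses. The time is polynomial in $|G|$ and in the length of the longest counterexample. The same holds for arbitrary posets if the width is bounded by a constant.*

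The algorithm is a version of Clark's method for congruential grammars [7]. What has to be shown is that polynomially many normal forms suffice.

**Lemma 5.3.** *Under either hypothesis of Theorem 5.2, there is a set $\mathcal N$ of size polynomial in $|G|$ with the following property. Every sentence can be split recursively, by steps $u=u_1vu_2$ with $v\in\Sigma$, down to empty strings, so that each factor obtained has its value of $\nu$ in $\mathcal N$.*

**Proof.** Take the linking of $s^lh(v_1)\cdots h(v_n)$. Place $s^l$ at position 0, $h(v_i)$ at position $i$, and an empty category at position $n+1$. Call $(i,j)$ *closed* if every link leaving the positions strictly between $i$ and $j$ ends at $i$ or $j$. The pair $(0,n+1)$ is closed.

Let $(i,j)$ be closed, with $j>i+1$. Let $m$ be the last position strictly between them that is linked to $i$, or $m=i+1$ if there is none. Since links do not cross, $(i,m)$ and $(m,j)$ are closed. This defines the splitting.

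For a closed pair, $\nu(v_{i+1}\cdots v_{j-1})$ consists of the atoms linked to $i$, followed by those linked to $j$. Its length is at most twice the width, which settles the case of bounded width.

The partners of these atoms form a factor of the category at $i$ and a factor of the category at $j$, because those categories have no internal links. In a simple PG, these two factors determine the normal form. There are $O(|G|^4)$ such pairs of factors. ∎

**Algorithm.** Maintain the set $C$ of positive counterexamples, the set $K$ of their factors (including $\varepsilon$), and a set $E$ of refuted pairs. Initially $C=E=\emptyset$. The hypothesis has nonterminals $[u]$ for $u\in K$, axioms $[w]$ for $w\in C$, and the rules
$$[\varepsilon]\to\varepsilon,\qquad[u_1vu_2]\to[u_1]\,v\,[u_2],\qquad[u]\to[u']\quad\text{for }(u,u')\notin E .$$
Ask equivalence queries until one succeeds, updating as follows.

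- Add a positive counterexample to $C$.
- For a negative counterexample, compute a derivation. Erase the square brackets in its sentential forms, and query the resulting strings. Find a step $[u]\to[u']$ that turns a member of $\mathcal L(G)$ into a non-member, and add $(u,u')$ to $E$.

**Proof of Theorem 5.2.** In the negative case, the first string is a member and the last is not. Only unit rules change the string, so the required step exists. Every branching rule emits a letter, so a derivation of polynomial length can be found in polynomial time. There are at most $|K|^2$ negative counterexamples, and $E$ never contains a pair with $\nu(u)=\nu(u')$.

Call a triple in $\mathcal N\times\Sigma\times\mathcal N$ *seen* if it equals $(\nu(u_1),v,\nu(u_2))$ for some $u_1vu_2\in K$. Suppose that all the triples in the splitting of a sentence $w$ are seen. We claim that $[u']$ derives $u$ whenever $u$ is a factor in the splitting, $u'\in K$ and $\nu(u')=\nu(u)$.

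For $u=\varepsilon$, use $[u']\to[\varepsilon]\to\varepsilon$. Otherwise, take a witness $u_1'vu_2'\in K$ for the triple of $u$. Use
$$[u']\to[u_1'vu_2']\to[u_1']\,v\,[u_2'],$$
and apply induction.

Hence $w$ is generated as soon as $C$ also contains a sentence with the same normal form. Each positive counterexample therefore supplies a new seen triple or a new normal form of a sentence. There are at most $|\mathcal N|^2|\Sigma|+|\mathcal N|$ of them. So $|K|$ and the total time are polynomially bounded. ∎

## 6. Conclusion

With two primitive categories and one adjoint on each side, a single category per word suffices for every end-marked ε-free context-free language. Feature tags still give identification in the limit, as [4] proves, but they may reveal nothing except the size of the grammar. Inclusion is then undecidable, and learning with queries is at least as hard as for context-free grammars. Bounding the width by the constant $W$ removes neither obstacle. For simple rigid PGs, both disappear at order $1/2$.

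Three questions are not settled here. The first is inclusion at order 1 with a single primitive category, where universality fails. The second is polynomial query learning at order $1/2$ when both the poset and the width are unrestricted. The third is whether positive feature-tagged examples alone can replace the queries of Theorem 5.2 efficiently.

## References

[1] Dana Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[2] Dana Angluin and Michael Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50:336–355, 1995.

[3] Denis Béchet and Annie Foret. Fully lexicalized pregroup grammars. In *WoLLIC 2007*, LNCS 4576. Springer, 2007.

[4] Denis Béchet, Annie Foret, and Isabelle Tellier. Learnability of pregroup grammars. *Studia Logica*, 87:225–252, 2007.

[5] Norbert Blum and Robert Koch. Greibach normal form transformation revisited. *Information and Computation*, 150:112–118, 1999.

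[6] Wojciech Buszkowski. Lambek grammars based on pregroups. In *LACL 2001*, LNAI 2099. Springer, 2001.

[7] Alexander Clark. Distributional learning of some context-free languages with a minimally adequate teacher. In *ICGI 2010*, LNAI 6339. Springer, 2010.

[8] Antonin Delpeuch. Complexity of grammar induction for quantum types. arXiv:1404.3925, 2014.

[9] Sheila A. Greibach. The hardest context-free language. *SIAM Journal on Computing*, 2:304–310, 1973.

[10] Sheila A. Greibach and Emily P. Friedman. Superdeterministic PDAs: a subcase with a decidable inclusion problem. *Journal of the ACM*, 27:675–700, 1980.

[11] John E. Hopcroft and Jeffrey D. Ullman. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley, 1979.

[12] Makoto Kanazawa. *Learnable Classes of Categorial Grammars*. CSLI, 1998.

[13] Donald E. Knuth. A characterization of parenthesis languages. *Information and Control*, 11:269–289, 1967.

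[14] Joachim Lambek. Type grammar revisited. In *LACL '97*, LNAI 1582. Springer, 1999.

[15] Anne Preller. Linear processing with pregroups. *Studia Logica*, 87:171–197, 2007.

[16] Daniel J. Rosenkrantz. Matrix equations and normal forms for context-free grammars. *Journal of the ACM*, 14:501–507, 1967.

[17] A. N. Safiullin. Derivability of admissible rules with simple premises in the Lambek calculus. *Moscow University Mathematics Bulletin*, 62:168–171, 2007.

[18] Eliahu Shamir. A representation theorem for algebraic and context-free power series in noncommuting variables. *Information and Control*, 11:239–254, 1967.

[19] Maxim Vishnikin and Alexander Okhotin. Categorial grammars with unique category assignment. arXiv:2505.14559, 2025.
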